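# The Price of Fixed Partitions in Differentially Private Uplift Estimation from Aggregated Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ε-ADUM method of Betlei et al. learns an uplift model from one table of Laplace-noised `SUM` and `COUNT` queries. We study the best accuracy obtainable from $K$ such tables, over all measurable partitions fixed in advance and all ways of processing the answers. The setting is a randomized trial with $n$ individuals, bounded outcomes and privacy budget $1/n\le\epsilon\le1$. The features have a fixed dimension $d$ and an unknown density bounded above and below. For affine uplift and every fixed $K$, we prove that the minimax mean squared error has order

$$\frac1n+(n\epsilon)^{-2\left(1-(d/(d+2))^K\right)}.$$

Fixed tables therefore suffer a curse of dimensionality even in a parametric model. For Hölder uplift of smoothness $s\ge1$, we prove a lower bound for every $K$ and match it when $K=1$ or $s\le2$. In contrast, one table over a suitably randomized partition attains, in all these classes, the optimal rate of private methods with access to individual data.

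## KEYWORDS

Uplift Modeling, Differential Privacy, Aggregated Data, Minimax Lower Bounds, Ecological Inference

## 1 INTRODUCTION

### 1.1 Motivations

An aggregate reporting interface divides a population into groups and returns a noisy size and a noisy outcome total for each. Betlei et al. [1] showed that such a report suffices to learn treatment effects. Their method, ε-ADUM, predicts a difference of noisy means in each group. For one feature, Lipschitz responses and $p$ balanced groups, their error bound has order

$$p^{-2}+\frac pn+\frac{p^2}{n^2\epsilon^2},$$

whose minimum over $p$ has order $n^{-2/3}+(n\epsilon)^{-1}$.

Their experiments show that the partition matters, and that the method can beat private regressions trained on individual records. This raises the question of how far the approach can go. One could give the groups any shape, request several overlapping tables, and replace the difference of means by any estimator. We ask whether all this freedom makes aggregation costless.

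### 1.2 Related Work

*1.2.1 Private regression.* Wasserman and Zhou [2] analyze perturbed histograms. Cai, Wang and Zhang [3] study the cost of privacy in linear regression. Cai, Chakraborty and Vuursteen [4] obtain, up to logarithms, the rate $n^{-2s/(2s+1)}+(n\epsilon)^{-2s/(s+1)}$ for univariate regression with uniform design. These lower bounds concern all private mechanisms, so they do not measure the additional cost of using tables. They are our benchmark, and we claim no novelty for the individual-level rates below.

*1.2.2 Learning from aggregated data.* Manski and Tamer [5] study the loss of identification when a regressor is only observed in intervals. We exploit the same ambiguity, but against an analyst who chooses the groups and can make them arbitrarily fine. Diemert et al. [6] study learning from many noisy count and sum tables empirically, and find that granular feature samples help considerably. Ferrando and Sheldon [7] fit regressions from private marginals of discrete data. The methods of [8, 9] release sums of real-valued functions of the features, which the queries of [1] do not provide.

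*1.2.3 Restricted private interfaces.* The matrix mechanism [10] optimizes linear queries for a given workload. Asi et al. [11] prove a lower bound for private selection through an interface that answers arbitrary noisy vector sums. Our interface is narrower, and the loss appears in the exponent of the sample size at fixed dimension. We know of no earlier lower bound that separates arbitrary fixed tables from general private regression.

*1.2.4 Tools.* Our constructions adapt multistage quantization [12] and randomized rounding, which is used for private summation in [13]. The expected cell indicators of our random partition are close to the Bernstein embedding of [9]. Lemma 2 is a non-sharp version of a moment-entropy inequality of Lutwak, Yang and Zhang [14]. We also use Assouad's method [15] and the coupling argument for private lower bounds [16].

### 1.3 Our contributions

In the model of Section 2.1, we prove the following.

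1. We find the minimax rate of $K$ fixed tables for affine uplift (Theorem 1). When $\epsilon\le n^{-1/2}$, matching individual-level accuracy takes $(1+o(1))\log\log(n\epsilon)/\log(1+2/d)$ tables.
2. We find the minimax rate of one fixed table for every smoothness $s\ge1$, and of $K$ fixed tables for $1\le s\le2$ (Theorem 2).
3. We construct a random partition whose single table attains the individual-level rate (Theorem 3).

The main novelty is the lower bound, which places no restriction on the number, size or shape of the cells.

## 2 TABLE METHODS AND THEIR BIAS-VARIANCE TRADE-OFF

### 2.1 Preliminaries

*2.1.1 Variables and data.* The data are $n$ independent copies of $(X,T,Y)$. The features $X\in\mathcal X=[0,1)^d$ have an unknown density $\mu$ with $1/2\le\mu\le2$. The treatment $T$ is a fair coin independent of $X$, and $Y\in[0,1]$. Unlike the additive model of [1], the outcome noise may depend on $X$, as it does for binary outcomes. The uplift and the error of an estimator are

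$$u(x)=\mathbb E[Y\mid X=x,T=1]-\mathbb E[Y\mid X=x,T=0],\qquad \mathrm{PEHE}(\hat u)=\mathbb E\int(\hat u-u)^2\mu .$$

We consider two kinds of classes of such distributions.

- In $\mathcal A$, the uplift is affine. We set $\ell=1$.
- In $\mathcal H_s$, with $s\ge1$ and $\ell=\lceil s\rceil-1$, the partial derivatives of $u$ of order at most $\ell$ are bounded by 1. Those of order $\ell$ are $(s-\ell)$-Hölder with constant 1.

Throughout, $1/n\le\epsilon\le1$ and

$$N=n\epsilon,\qquad \rho=1+2/d,\qquad D=\binom{d+\ell}{d}-1 .$$

Constants $c,C$ depend only on $d$ and $s$, and may change from line to line.

*2.1.2 Tables.* A partition is a measurable map $\pi$ from $\mathcal X$ to a finite set. Its *table* with budget $\epsilon'$ contains, for each label $k$ and arm $t$,

$$C_{k,t}=\sum_i\mathbb 1\{\pi(x_i)=k,\,t_i=t\}+\mathrm{Lap}(2/\epsilon'),\qquad S_{k,t}=\sum_iy_i\mathbb 1\{\pi(x_i)=k,\,t_i=t\}+\mathrm{Lap}(2/\epsilon'),$$

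with independent noises. These are the queries of ε-ADUM.

A *$K$-table method* consists of deterministic partitions $\pi_1,\dots,\pi_K$, budgets with $\sum_j\epsilon_j\le\epsilon$, and any estimator based on the $K$ tables. All of these may depend on $n$, $\epsilon$ and the class. Such a method is ε-differentially private (ε-DP) under addition or removal of a record [17].

*2.1.3 Minimax risks.* We write $\mathcal R_K$ for the infimum, over $K$-table methods, of the worst-case PEHE on a class. The risk $\mathcal R_{\rm rand}$ refers to one table whose partition is drawn independently of the data and is known to the estimator. Its PEHE is averaged over that draw. The risk $\mathcal R_{\rm ind}$ refers to all ε-DP estimators.

### 2.2 Optimal PEHE

**Theorem 1.** *For every $K\ge1$,*

$$C^{-K}\Big(\frac1n+N^{-2(1-\rho^{-K})}\Big)\le\mathcal R_K(\mathcal A)\le C\Big(\frac1n+N^{-2(1-\rho^{-K})}\Big).$$

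For the Hölder classes, define

$$r(\gamma)=n^{-\frac{2s}{2s+d}}+N^{-\frac{2s}{s+d+\gamma}},\qquad \gamma_K=\frac{(s-\rho^{K-1})_+}{\rho^K-1}.$$

When $\ell\ge1$, let $\bar\gamma_K$ be the same expression with $\bar\rho=1+2/D$ in place of $\rho$. Note that $\bar\rho=\rho$ when $\ell=1$.

**Theorem 2.** *For every $s\ge1$ and $K\ge1$,*

$$\mathcal R_K(\mathcal H_s)\ge C^{-K}r(\gamma_K).$$

*If $K=1$ or $s\le2$, then $\mathcal R_K(\mathcal H_s)\le Cr(\gamma_K)$. In the remaining cases, $\mathcal R_K(\mathcal H_s)\le Cr(\min\{\gamma_1,\bar\gamma_K\})$.*

**Theorem 3.** *On $\mathcal A$, both $\mathcal R_{\rm rand}$ and $\mathcal R_{\rm ind}$ have order $1/n+N^{-2}$. On $\mathcal H_s$, both have order $r(0)$.*

We prove the upper bounds in the rest of this section and the lower bounds in Section 3.

### 2.3 Moment matching: definition and algorithm

A group average depends on where the individuals lie inside the group. Our estimator therefore also estimates the moments of their positions.

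Fix an integer $k_0=k_0(d,\ell)$, chosen below. Divide $\mathcal X$ into equal cubic blocks $B$, and divide each block into $k_0^d$ cubes $Q$ of side $a$ with lower corners $x_Q$. Set

$$U_Q=\int_Qu\mu,\qquad M_{Q,\alpha}=\int_Q(x-x_Q)^\alpha\mu\quad(|\alpha|\le\ell).$$

Let $\mathcal P$ be the set of polynomials of degree at most $\ell$ whose coefficients are bounded by a constant. Take this constant large enough that $\mathcal P$ contains all degree-$\ell$ Taylor polynomials of uplifts in the class.

> **Algorithm 1: moment matching**
>
> **Input:** estimates $\hat U_Q$ and $\hat M_{Q,\alpha}$.
>
> 1. For $P=\sum_\alpha c_\alpha(x-x_Q)^\alpha$, define $\hat L_Q(P)=\sum_\alpha c_\alpha\hat M_{Q,\alpha}$.
> 2. In each block $B$, find $\hat P_B\in\mathcal P$ minimizing $\max_{Q\subset B}|\hat U_Q-\hat L_Q(P)|$. This is a linear program.
> 3. Predict $\hat u(x)=\hat P_B(x)$ for $x\in B$.

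*2.3.1 General PEHE bound.*

**Proposition 1.** *Suppose every input has mean squared error at most $a^{2d}V$. Then Algorithm 1 has PEHE at most $C(a^{2s}+V)$ on $\mathcal H_s$, and at most $CV$ on $\mathcal A$.*

*Proof.* Write $L_Q(P)=\int_QP\mu$. By scaling and equivalence of norms, polynomials of degree at most $\ell$ satisfy $\|\nabla P\|_{\infty,B}\le C\|P\|_{\infty,B}/(k_0a)$, with $C$ independent of $k_0$. Take a cube $Q\subset B$ whose closure contains a maximizer of $|P|$ over the closure of $B$. If $k_0$ is large enough, $P$ has constant sign on $Q$ and magnitude at least $\|P\|_{\infty,B}/2$. Hence

$$\max_{Q\subset B}|L_Q(P)|\ge a^d\|P\|_{\infty,B}/4.\tag{1}$$

Let $P^*$ be the Taylor polynomial of $u$ at the lower corner of $B$, and let $E_B$ be the largest absolute input error in $B$. A block has boundedly many inputs, so $\mathbb EE_B^2\le Ca^{2d}V$. For all $P\in\mathcal P$ and $Q\subset B$,

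$$|\hat U_Q-\hat L_Q(P)-L_Q(P^*-P)|\le\zeta:=C(E_B+a^{d+s}).$$

The objective is thus at most $\zeta$ at $P^*$, hence also at $\hat P_B$. It follows that $\max_{Q\subset B}|L_Q(P^*-\hat P_B)|\le2\zeta$. By (1) and Taylor's formula,

$$\|\hat P_B-u\|_{\infty,B}\le C(a^{-d}E_B+a^s).$$

Square, take expectations and integrate. On $\mathcal A$ we have $P^*=u$, so the terms involving $s$ vanish. ∎

*2.3.2 Reading integrals from tables.* Suppose $g=\sum_jg_j\circ\pi_j$ vanishes outside $Q$ and $|g|\le1$. The statistics

$$\frac1n\sum_{j,k}g_j(k)\big(C^{(j)}_{k,1}+C^{(j)}_{k,0}\big),\qquad\frac2n\sum_{j,k}g_j(k)\big(S^{(j)}_{k,1}-S^{(j)}_{k,0}\big)$$

are unbiased for $\int g\mu$ and $\int gu\mu$, respectively. Each is a sample mean plus independent Laplace noise, and has variance at most

$$\frac{8a^d}n+\frac{64}{n^2}\sum_j\frac1{\epsilon_j^2}\sum_kg_j(k)^2.\tag{2}$$

In each design below, every table refines the grid of cubes $Q$. We estimate $U_Q$ and $M_{Q,0}$ from the first table, with $g=\mathbb 1_Q$.

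If a design achieves

$$V\le C\Big(a^{2s}+\frac1{na^d}+\frac1{N^2a^{2d+2\gamma}}\Big),\tag{3}$$

then Proposition 1 with $a\asymp\max\{n^{-1/(2s+d)},N^{-1/(s+d+\gamma)}\}$ gives PEHE at most $Cr(\gamma)$.

### 2.4 Three choices of partitions

*2.4.1 One regular grid.* Subdivide each $Q$ into cells of side $h=a/\lceil a^{1-s}\rceil\asymp a^s$. Let $\bar x$ be the lower corner of the cell containing $x$. Estimate $M_{Q,\alpha}$ with $g(x)=\mathbb 1_Q(x)(\bar x-x_Q)^\alpha$. The bias is at most $Ca^dh$, and $(a/h)^d$ cells are involved. By (2),

$$V\le C\Big(h^2+\frac1{na^d}+\frac1{N^2a^dh^d}\Big).$$

This is (3) with $\gamma=d(s-1)/2=\gamma_1$. Extra tables can be ignored, so $\mathcal R_K(\mathcal H_s)\le Cr(\gamma_1)$ for all $K$. This covers the cases $K=1$ and $s=1$ of Theorem 2.

*2.4.2 Tables of digits.* Let $\ell\ge1$. For $x\in Q$, put

$$\Phi(x)=\big((x-x_Q)^\alpha\big)_{1\le|\alpha|\le\ell}\in[0,a)^D.$$

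Table $j$ will record the $j$-th digit of $\Phi$. Later digits receive smaller weights, so their tables can afford many more cells.

For a parameter $R\ge1$, set $\tau_1=1$, $h_0=a$ and, for $j\ge1$,

$$\tau_{j+1}=a^{\bar\rho^{\,j-1}}R^{1-\bar\rho^{\,j}},\qquad m_j=4\big\lceil(R/\tau_j)^{2/D}\big\rceil,\qquad h_j=h_{j-1}/m_j .$$

We have $\tau_j\le1$, $\tau_2=aR^{-2/D}$, and $\tau_{j+1}=\tau_j(\tau_j/R)^{2/D}$ for $j\ge2$. Therefore

$$h_j\le4^{-j}\tau_{j+1},\qquad m_j^Dh_{j-1}^2\le8^DR^2\,16^{-(j-1)}.\tag{4}$$

Expand $\Phi(x)$ in mixed radix as $\sum_{j\le K}h_jz_j(x)$ plus a remainder in $[0,h_K)^D$, where $z_j(x)\in\{0,\dots,m_j-1\}^D$. Take $\pi_j(x)=(Q,z_j(x))$ and $\epsilon_j=2^{-j}\epsilon$.

For $|\alpha|\ge1$, estimate $M_{Q,\alpha}$ with $g=\mathbb 1_Q\sum_jh_jz_{j,\alpha}$. The bias is at most $2a^dh_K$, and $\sum_kg_j(k)^2\le m_j^Dh_{j-1}^2$. The function $\mathbb 1_Q$ uses at most $m_1^D\le8^DR^2$ cells. Since $\sum_j4^j16^{-(j-1)}$ converges, (2) and (4) give

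$$V\le C\Big(\tau_{K+1}^2+\frac1{na^d}+\frac{R^2}{N^2a^{2d}}\Big),$$

with $C$ independent of $K$.

- On $\mathcal A$, take $a=1/k_0$ and $R=N^{\rho^{-K}}$. Then $\tau_{K+1}\le R^{1-\rho^K}=R/N$, which proves the upper bound of Theorem 1.
- On $\mathcal H_s$ with $s>1$, take $R=a^{-\bar\gamma_K}$. Then $\tau_{K+1}\le a^s$, so (3) holds with $\gamma=\bar\gamma_K$. This completes the upper bounds of Theorem 2.

*2.4.3 One random partition.* Subdivide each $Q$ into small cubes of side $a/n$. For each small cube, with lower corner $\bar x$, draw bits $\xi_\alpha\sim\mathrm{Bernoulli}((\bar x-x_Q)^\alpha)$ for $1\le|\alpha|\le\ell$. All draws are independent. Give that small cube the label $(Q,\xi)$, so that each $Q$ carries at most $2^D$ labels.

Estimate $M_{Q,\alpha}$ with $g=\mathbb 1_Q\xi_\alpha$. Over the draw of the partition, $\int g\mu$ has bias at most $Ca^d/n$ and variance at most $n^d\big(2(a/n)^d\big)^2\le4a^{2d}/n$. Conditionally on the partition, (2) is at most $C(a^d/n+N^{-2})$. Hence

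$$V\le C\Big(\frac1{na^d}+\frac1{N^2a^{2d}}\Big).$$

This is (3) with $\gamma=0$. On $\mathcal A$, take $a=1/k_0$. The upper bounds of Theorem 3 follow, since $\mathcal R_{\rm ind}\le\mathcal R_{\rm rand}$.

## 3 LOWER BOUNDS

Fix any $K$ partitions. We only use $\epsilon_j\le\epsilon$ in Sections 3.1 to 3.3.

The idea is to raise the uplift slightly while moving individuals toward places where it is lower, so that the tables barely change. By convex duality, this is possible unless the tables encode position very accurately. A volume argument limits that accuracy.

Let $P_{\mu,u}$ be the law with feature density $\mu$, outcome $Y=0$ under control, and outcome $Y\sim\mathrm{Bernoulli}(u(X))$ under treatment. Its uplift is $u$.

### 3.1 What the tables reveal

The tables share the same individuals, so their joint law also carries information about intersections of cells.

A *cell* is a pair $(j,k)$, associated with the set $\pi_j^{-1}(k)$. A *cross-cell* $G$ is a nonempty collection of cells from distinct tables. We say that $G$ *uses* these cells, and we also write $G$ for their intersection. Different collections count separately even if their intersections coincide. Every point lies in exactly $2^K-1$ cross-cells.

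**Lemma 1.** *Under $P_{\mu,u}$ and $P_{\mu',u'}$, the joint laws of the $K$ tables have total variation distance at most $2^KN\Delta$, where*

$$\Delta^2=\sum_G\Big(\int_G(\mu'-\mu)\Big)^2+\sum_G\Big(\int_G(u'\mu'-u\mu)\Big)^2.$$

*Proof.* The release is $\sum_iI(x_i,t_i,y_i)+Z$, where $I$ is a vector of zeros and ones and $Z$ is the noise. Change the law of one record at a time. Adding the other, independent records cannot increase total variation. The distance is therefore at most $n$ times the distance for a single record.

Let $f_e$ be the noise density of entry $e$, and put $r_e(z)=f_e(z_e-1)/f_e(z_e)-1$. Under the law of $Z$, the $r_e$ are independent and centered, and $|r_e|\le\exp(\epsilon/2)-1\le\epsilon$. Relative to that law, the release for one record has density

$$\mathbb E\prod_e(1+I_er_e)=\sum_J\mathbb P(I_e=1\text{ for all }e\in J)\prod_{e\in J}r_e ,$$

where $J$ ranges over sets of entries. Let $\Delta_J$ be the difference of these probabilities under the two laws, so $\Delta_\varnothing=0$. The products are orthogonal. By Cauchy–Schwarz and $\epsilon\le1$, the single-record distance is at most $\frac\epsilon2(\sum_J\Delta_J^2)^{1/2}$.

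If $J$ mixes the two arms, or involves two cells of one table, its event is empty. Any other nonempty $J$ determines a cross-cell $G$ and an arm $t$. Its event is $\{X\in G,T=t\}$ or $\{X\in G,T=t,Y=1\}$. At most $3^K$ sets $J$ give the same pair $(G,t)$, since each cell contributes its count, its sum, or both. Each arm has probability $1/2$, so $\sum_J\Delta_J^2\le3^K\Delta^2$. ∎

### 3.2 How accurately tables can encode position

Let $\theta$ be uniform on $[-1,1]^d$. It will be the slope of the uplift. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ below are those of functions of $\theta$ under this probability law.

**Lemma 2.** *For $v\in L^1$, nonzero $w\in L^2$ and $t>0$,*

$$\mathrm{vol}\big\{x\in\mathbb R^d:\|v-(\theta\cdot x)w\|_1\le t\|w\|_1\big\}\le4(8dt)^d\,\frac{\|w\|_2^2}{\|w\|_1^2}.$$

*Proof.* Let $F$ be the unit ball of the norm $z\mapsto\|(\theta\cdot z)w\|_1/\|w\|_1$. By the triangle inequality, the set in question lies in a translate of $2tF$.

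Choose $z_1,\dots,z_d\in F$ maximizing $H=|\det(z_1,\dots,z_d)|$. By Cramer's rule, every point of $F$ has coordinates in $[-1,1]$ in this basis. Thus $\mathrm{vol}(F)\le2^dH$.

Let $E=\{\theta:|\theta\cdot z_i|\le2d\text{ for all }i\}$. A change of variables gives $\mathbb P(E)\le(2d)^d/H$. Under the law with density $|w|/\|w\|_1$, Markov's inequality and a union bound give $E$ probability at least $1/2$. Hence $\|w\|_1/2\le\|w\|_2\mathbb P(E)^{1/2}$, and so $H\le4(2d)^d\|w\|_2^2/\|w\|_1^2$. ∎

The next lemma produces the exponent $\rho^K$. Its weights may depend on $\theta$, which accounts for estimators that adapt to the slope.

**Lemma 3.** *There is a number $1\le A\le C^K$, depending only on $d$ and $K$, with the following property. Let $B\subset\mathcal X$ be a cube of side $b$. Let $v_0\in L^1$, and let $w_G,v_G\in L^2$ satisfy $\sum_G(\|w_G\|_2^2+\|v_G\|_2^2)\le R^2$. Put*

$$w_x=\sum_{G\ni x}w_G,\qquad v_x=v_0+\sum_{G\ni x}v_G.$$

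*If $b^{-d}\int_B\|w_x\|_1\,dx\ge1$, then*

$$b^{-d}\int_B\|v_x-(\theta\cdot x)w_x\|_1\,dx>b^{\rho^{K-1}}(AR)^{1-\rho^K}.$$

*Proof.* **Thresholds.** Set

$$\Lambda=2^K,\qquad\Gamma=64\Lambda^2(192d^2\Lambda)^d,\qquad A=\max\{\Lambda(8\Lambda)^{d/2},\sqrt{8\Gamma K}\},\qquad L=AR.$$

Since $\|w_x\|_1\le\Lambda R$, the hypothesis gives $R\ge1/\Lambda$, so $L\ge(8\Lambda)^{d/2}$. For $j\ge1$, define $t_{j+1}=b^{\rho^{j-1}}L^{1-\rho^j}$. Then $t_2=bL^{-2/d}\le1/(8\Lambda)$, and $t_{j+1}=t_j(t_j/L)^{2/d}$ for $j\ge2$. The sequence decreases, and

$$(t_{j+1}/b)^d=L^{-2}\prod_{i=2}^j(t_i/L)^2.\tag{5}$$

Write $m(x)=\|w_x\|_1$ and $e(x)=\|v_x-(\theta\cdot x)w_x\|_1$. Suppose, for a contradiction, that the average of $e$ over $B$ is at most $t_{K+1}$.

Call $x\in B$ *good* if $m(x)\ge1/4$ and $e(x)\le4t_{K+1}m(x)$. At every other point, $m\le1/4+e/(4t_{K+1})$. Therefore

$$b^{-d}\int_{\rm good}m\ge1/2.\tag{6}$$

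**Types.** Give each cell $c$ the weight $\beta(c)\ge0$ defined by

$$\beta(c)^2=\sum_{G\text{ uses }c}\big(\|w_G\|_2^2+\|v_G\|_2^2\big).$$

Then $\sum_c\beta(c)^2\le KR^2$. In particular, at most $KR^2/t^2$ cells have weight above $t$.

For a good point $x$, list its $K$ cells $c_1,\dots,c_K$ by decreasing weight, breaking ties by table index. Let $j\ge1$ be the first index with $\beta(c_{j+1})\le t_{j+1}$, or $j=K$ if there is none. Call $(c_1,\dots,c_j)$ the *type* of $x$. By construction, $\beta(c_i)>t_i$ for $2\le i\le j$.

**Mass of one type.** Fix a type that occurs. Define $w'$ and $v'$ like $w_x$ and $v_x$, but keep only the cross-cells that use no cell outside $\{c_1,\dots,c_j\}$. These two functions depend only on the type, and $\|w'\|_2\le\Lambda\beta(c_1)$.

For a good $x$ of this type, each omitted cross-cell uses a cell of weight at most $t_{j+1}$. Thus

$$\|w_x-w'\|_1,\ \|v_x-v'\|_1\le\Lambda t_{j+1}\le1/8 .$$

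It follows that $\|w'\|_1\ge m(x)/2\ge1/8$. Using $|\theta\cdot x|\le d$, we get

$$\|v'-(\theta\cdot x)w'\|_1\le4t_{K+1}m(x)+(1+d)\Lambda t_{j+1}\le24d\Lambda t_{j+1}\|w'\|_1.$$

By Lemma 2, the integral of $m$ over the good points of this type is at most

$$2\|w'\|_1\cdot4(192d^2\Lambda t_{j+1})^d\,\frac{\Lambda^2\beta(c_1)^2}{\|w'\|_1^2}\le\Gamma\,t_{j+1}^d\,\beta(c_1)^2.$$

**Summation.** Sum $\beta(c_1)^2$ over $c_1$, count the choices of $c_2,\dots,c_j$, and apply (5):

$$b^{-d}\int_{\rm good}m\le\sum_{j=1}^K\Gamma\Big(\frac{t_{j+1}}b\Big)^dKR^2\prod_{i=2}^j\frac{KR^2}{t_i^2}=\Gamma\sum_{j=1}^K\Big(\frac K{A^2}\Big)^j\le\frac14 .$$

This contradicts (6). ∎

### 3.3 Hiding a change of uplift

Let $u_\theta(x)=\frac12+\frac{\theta\cdot x}{8d}$, which lies in $[3/8,5/8]$. Given a cube $B$, call a measurable function $q$ *admissible* if $|q|\le\frac12\mathbb 1_B$ and $\int q=0$.

**Proposition 2.** *There is a number $4\le A'\le C^K$, depending only on $d$ and $K$, with the following property. Let $B\subset\mathcal X$ be a cube of side $b$, and let $\varphi$ be measurable with $|\varphi|\le\delta\mathbb 1_B$, where $0<\delta\le1/4$. Assume*

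$$\delta\,(A'N\delta b^d)^{\rho^K-1}\le b^{\rho^{K-1}}.\tag{7}$$

*Then, with probability at least $1/2$ over $\theta$, there is an admissible $q$ for which the pair $P_{1,u_\theta}$, $P_{1+q,\,u_\theta+\varphi}$ satisfies $\Delta\le\tau:=1/(2^{K+1}N)$.*

*Proof.* For this pair, $\Delta$ is the Euclidean norm of the finite vector

$$F_\theta(q)=\Big(\int_Gq,\ \int_G\big[\varphi(1+q)+u_\theta q\big]\Big)_G .$$

As $q$ ranges over admissible functions, these vectors form a convex set, which is compact by weak-* compactness. The set varies continuously with $\theta$ in Hausdorff distance. Its point of least norm, $z(\theta)$, is therefore continuous in $\theta$.

Suppose that $|z(\theta)|>\tau$ with probability greater than $1/2$. For such a $\theta$, write $z/|z|=(-\tilde v_G,\tilde w_G)_G$ and define

$$\tilde w=\sum_G\tilde w_G\mathbb 1_G,\qquad\tilde v=\sum_G\tilde v_G\mathbb 1_G,\qquad h=u_\theta\tilde w-\tilde v,\qquad W=\int_B|\tilde w| .$$

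The projection inequality gives, for every admissible $q$,

$$\tau<\langle z/|z|,F_\theta(q)\rangle=\int_B\tilde w\varphi(1+q)+\int_Bhq\le\frac32\delta W+\int_Bhq .$$

Let $\lambda$ be the mean of $h$ on $B$. Let $\sigma=\mathrm{sign}(h-\lambda)$, and let $\bar\sigma$ be its mean on $B$. The function $q=-\frac14(\sigma-\bar\sigma)\mathbb 1_B$ is admissible, and $\int_Bhq=-\frac14\int_B|h-\lambda|$. Consequently

$$W>\frac{2\tau}{3\delta},\qquad\int_B|h-\lambda|\le6\delta W.\tag{8}$$

Put $\kappa=2b^d/W\le3\delta b^d/\tau$, and set

$$w_G=\kappa\tilde w_G,\qquad v_G=8d\kappa(\tilde v_G-\tilde w_G/2),\qquad v_0=8d\kappa\lambda .$$

For the other values of $\theta$, set these quantities to zero. They are bounded measurable functions of $\theta$. In the notation of Lemma 3, they have three properties.

- Whenever $|z(\theta)|>\tau$, the average of $|w_x|$ over $B$ is 2. Hence $b^{-d}\int_B\|w_x\|_1\ge1$.
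- For those $\theta$, we have $\sum_G(w_G^2+v_G^2)\le(1+80d^2)\kappa^2$. We may therefore take $R=27d\delta b^d/\tau=54d\,2^KN\delta b^d$.
- For those $\theta$, we have $(\theta\cdot x)w_x-v_x=8d\kappa(h(x)-\lambda)$. By (8), $b^{-d}\int_B\|v_x-(\theta\cdot x)w_x\|_1\le96d\delta$.

Lemma 3 now yields $96d\,\delta\,(AR)^{\rho^K-1}>b^{\rho^{K-1}}$. Since $\rho^K-1\ge2/d$, this contradicts (7) for $A'=(96d)^{d/2}\,54d\,2^KA$. ∎

### 3.4 PEHE lower bounds

*3.4.1 Reduction to testing.* Divide $\mathcal X$ into cubes $B$ of side $b$, with lower corners $x_B$.

- For $\mathcal A$, take $b=1$ and $\varphi_B\equiv\delta\le1/4$.
- For $\mathcal H_s$, take $\varphi_B(x)=\delta\psi((x-x_B)/b)$ with $\delta=c_0b^s$. Here $0\le\psi\le1$ is a fixed nonzero smooth function with compact support in $(0,1)^d$, and $c_0\le1/4$ is a small constant.

Let $\mathcal B$ contain at least half of the cubes, each with an admissible function $q_B$. For $\omega\in\{0,1\}^{\mathcal B}$, put

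$$u_\omega=u_\theta+\sum_{B\in\mathcal B}\omega_B\varphi_B,\qquad\mu_\omega=1+\sum_{B\in\mathcal B}\omega_Bq_B .$$

For $c_0$ small enough, all the laws $P_{\mu_\omega,u_\omega}$ belong to the class.

Suppose that flipping any one coordinate of $\omega$ changes the law of the release by at most $1/2$ in total variation. For uniform $\omega$, every guess of $\omega_B$ is then wrong with probability at least $1/4$. Guess $\omega_B$ according to which of $u_\theta$ and $u_\theta+\varphi_B$ is nearer to $\hat u$ in $L^2(B)$. A wrong guess forces $\int_B(\hat u-u_\omega)^2\ge\frac14\int\varphi_B^2$. Since $\mu_\omega\ge1/2$, we obtain Assouad's bound

$$\max_\omega\mathrm{PEHE}(\hat u)\ge\frac1{32}\sum_{B\in\mathcal B}\int\varphi_B^2\ge c\delta^2.\tag{9}$$

*3.4.2 Individual-level methods.* Take $\theta=0$, all the cubes, and $q_B=0$. Flipping a coordinate changes the law of one record by at most $C\delta^2b^d$ in Kullback–Leibler divergence, and by at most $\delta b^d/2$ in total variation.

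Replacing a record changes the output law of an ε-DP method by at most $2\epsilon$ in total variation. Pinsker's inequality and a coupling of one record at a time thus bound the distance between the releases by

$$\min\big\{C\delta\sqrt{nb^d},\ N\delta b^d\big\}.$$

On $\mathcal A$, take $\delta=c\max\{n^{-1/2},N^{-1}\}$. On $\mathcal H_s$, take $1/b=\lceil\min\{n^{1/(2s+d)},N^{1/(s+d)}\}\rceil$. For small $c$ and $c_0$, the distance is at most $1/2$. Then (9) gives

$$\mathcal R_{\rm ind}(\mathcal A)\ge c(1/n+N^{-2}),\qquad\mathcal R_{\rm ind}(\mathcal H_s)\ge c\,r(0).\tag{10}$$

This completes Theorem 3. The same bounds hold for $\mathcal R_K$.

*3.4.3 Affine uplift.* The choice $b=1$ and $\delta=N^{-(1-\rho^{-K})}/A'$ satisfies (7). Proposition 2 supplies $\theta$ and $q_B$, and Lemma 1 bounds the distance between the releases by $1/2$. By (9),

$$\mathcal R_K(\mathcal A)\ge C^{-K}N^{-2(1-\rho^{-K})}.$$

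Together with (10), this completes Theorem 1.

*3.4.4 Hölder uplift.* If $\gamma_K=0$, use (10). Otherwise take $1/b=\lceil(A'N)^{1/(s+d+\gamma_K)}\rceil$. Then $A'N\delta b^d\le b^{-\gamma_K}$, so the left side of (7) is at most

$$b^{\,s-\gamma_K(\rho^K-1)}=b^{\rho^{K-1}}.$$

Proposition 2 therefore applies to every cube. By averaging, some single $\theta$ works for at least half of the cubes. Take these cubes as $\mathcal B$, with the functions $q_B$ that the proposition supplies.

The cubes are disjoint. Hence, whatever the other coordinates are, flipping $\omega_B$ from 0 to 1 adds $q_B$ to $\mu_\omega$ and adds $\varphi_B(1+q_B)+u_\theta q_B$ to $u_\omega\mu_\omega$. Every neighboring pair thus has $\Delta\le\tau$. Lemma 1 and (9) give

$$\mathcal R_K(\mathcal H_s)\ge cb^{2s}\ge C^{-K}N^{-2s/(s+d+\gamma_K)}.$$

Together with (10), this completes Theorem 2. ∎

## 4 PERFORMANCE COMPARISON

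### 4.1 One table

With a fixed partition, ε-ADUM is a one-table method. For $s=d=1$, the optimized bound of [1] has the optimal order $n^{-2/3}+N^{-1}$. For general $s\ge1$, the best possible replacement for its partition and its estimator has risk

$$\mathcal R_1(\mathcal H_s)\asymp n^{-\frac{2s}{2s+d}}+N^{-\frac{4s}{2s+d+sd}}.$$

A regular grid attains this rate, so no other fixed cell geometry improves it. For every $s>1$, the privacy term decays more slowly than the individual-level term $N^{-2s/(s+d)}$.

### 4.2 Several tables

The following table lists the exponent $\nu$ in the optimal privacy term $N^{-\nu}$.

| Class | 1 fixed table | 2 fixed tables | 3 fixed tables | 1 random table, or individual data |
|---|---|---|---|---|
| Affine, $d=1$ | 4/3 | 16/9 | 52/27 | 2 |
| Affine, $d=4$ | 2/3 | 10/9 | 38/27 | 2 |
| $s=2$, $d=1$ | 8/7 | 4/3 | 4/3 | 4/3 |
| $s=2$, $d=4$ | 1/2 | 5/8 | 2/3 | 2/3 |

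**Corollary 1.**

1. *For fixed $\epsilon$ and $K$, we have $\mathcal R_K(\mathcal A)=O(1/n)$ if and only if $(1+2/d)^K\ge2$.*
2. *Let $\epsilon\le n^{-1/2}$, and let $C'$ be a sufficiently large constant. As $N\to\infty$, the least $K$ with $\mathcal R_K(\mathcal A)\le C'\mathcal R_{\rm ind}(\mathcal A)$ is $(1+o(1))\log\log N/\log(1+2/d)$.*
3. *For fixed $K$ and $1\le s\le2$, we have $\mathcal R_K(\mathcal H_s)\asymp\mathcal R_{\rm ind}(\mathcal H_s)$ uniformly in $n$ and $\epsilon$ if and only if $(1+2/d)^{K-1}\ge s$. For $s>2$, this condition is still necessary, and $(1+2/D)^{K-1}\ge s$ is sufficient.*

*Proof.* Parts 1 and 3 follow by comparing exponents in Theorems 1 to 3. For the necessity in part 3, let $n\to\infty$ at fixed $N$, and then let $N\to\infty$.

In part 2, $\mathcal R_{\rm ind}(\mathcal A)\asymp N^{-2}$. The choice $K_0=\lceil\log_\rho\log N\rceil$ gives $N^{2\rho^{-K_0}}\le e^2$, so it suffices by Theorem 1. If some $K\le K_0$ suffices, the lower bound of Theorem 1 gives

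$$2\rho^{-K}\log N\le K\log C+O(1)=O(\log\log N).$$

Thus $K\ge\log_\rho\log N-O(\log\log\log N)$. ∎

*Remark.* The loss comes from not knowing the feature density. If $\mu$ is known, so are the moments $M_{Q,\alpha}$. One table on the cubes $Q$ then satisfies (3) with $\gamma=0$. This is consistent with the value of unlabeled granular data observed in [6].

## 5 CONCLUSION

When the feature density is unknown and only bounded above and below, fixed noisy `SUM` and `COUNT` tables can cost a power of $n\epsilon$ beyond the cost of privacy itself. We determined this power for affine uplift, for one table at any smoothness $s\ge1$, and for any fixed number of tables when $1\le s\le2$. A randomized partition removes the loss while keeping the one-shot queries of ε-ADUM.

For $s>2$ and $K\ge2$, our upper and lower bounds do not match in general. The constants depend on the dimension and have not been optimized. The additional lower bounds do not cover densities of prescribed smoothness, or partitions learned from the data, such as the private k-means partition in [1].

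## REFERENCES

[1] A. Betlei, T. Gregoir, T. Rahier, A. Bissuel, E. Diemert, and M.-R. Amini. Differentially private individual treatment effect estimation from aggregated data. 2021.

[2] L. Wasserman and S. Zhou. A statistical framework for differential privacy. *Journal of the American Statistical Association*, 105, 2010.

[3] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 49, 2021.

[4] T. T. Cai, A. Chakraborty, and L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755, 2024.

[5] C. F. Manski and E. Tamer. Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70(2), 2002.

[6] E. Diemert et al. Lessons from the AdKDD'21 privacy-preserving ML challenge. arXiv:2201.13123, 2022.

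[7] C. Ferrando and D. Sheldon. Private regression via data-dependent sufficient statistic perturbation. arXiv:2405.15002, 2024.

[8] S. Lin, A. Slavković, and D. R. Bhoomireddy. Differentially private linear regression and synthetic data generation with statistical guarantees. arXiv:2510.16974, 2025.

[9] Sasmita Harini S and A. Tandon. PROBES: A Bernstein simplex approach to differentially private OLS estimation. arXiv:2611.38750, 2026.

[10] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

[11] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

[12] B.-H. Juang and A. H. Gray. Multiple stage vector quantization for speech coding. In *ICASSP*, 1982.

[13] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

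[14] E. Lutwak, D. Yang, and G. Zhang. Moment-entropy inequalities. *Annals of Probability*, 32, 2004.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] J. Acharya, Z. Sun, and H. Zhang. Differentially private Assouad, Fano, and Le Cam. In *Algorithmic Learning Theory*, 2021.

[17] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, 2006.
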